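# Estimating Kernel Mean Embeddings of Unknown Quantum Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel mean embedding (KME) into a reproducing kernel Hilbert module represents a quantum measurement on $\mathbb C^m$ as a vector. A physical device, however, only returns outcomes. In this paper, we ask how accurately its KME can be estimated from $N$ uses. For every bounded matrix-valued kernel with a separable feature space, we show that the minimax mean squared error is $\Delta^2\min\{1,m^2/N\}$ up to a factor $O(\log^3 2m)$, where $\Delta$ is the diameter of the set of embedded measurements. The number of outcomes plays no role and may be infinite. For continuous kernels on compact spaces, the logarithm disappears as $N\to\infty$. We also determine the asymptotic error of adaptive protocols without quantum memory, for each kernel and up to a universal constant. Quantum memory saves a factor of order $m$ for scalar kernels, but only a constant factor for two kernels that have been proposed for quantum data.

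## 1 Introduction

Kernel mean embedding (KME) maps a probability measure to a vector in a Hilbert space. Much of its usefulness comes from one statistical fact: $N$ samples determine the embedding with mean squared error $O(1/N)$, however large the sample space is, and this rate is optimal [1]. Hashimoto et al. [2] extended KME to von Neumann-algebra-valued measures, with a reproducing kernel Hilbert module (RKHM) as the target. A main example is a positive operator-valued measure (POVM), which describes a quantum measurement. They built a maximum mean discrepancy (MMD) and a kernel principal component analysis (PCA) on this embedding.

However, a POVM has no empirical measure. An unknown device can only be probed with states, and each probe reveals a little about one scalar compression of it. Existing results on detector tomography concern finitely many outcomes. For $L$ outcomes, nonadaptive single-copy protocols need $\Theta((m^3+m^2L)/\varepsilon^2)$ uses in the operational distance [3]. With quantum memory, a two-outcome POVM can be learned in operator norm from $O(m^2/\varepsilon^2)$ uses [4], and memory is known to help for channels in diamond distance [5]. Mayer and Yun [6] use a related embedding to estimate states with a known device, and leave unknown devices for future work. To our knowledge, the cost of estimating the embedding of [2] has not been studied.

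In this paper, we determine this cost for each kernel. Up to logarithms of $m$, it takes $m^2/\varepsilon^2$ uses to locate the KME within an $\varepsilon$ fraction of the diameter of the set of embedded POVMs. The lower bound allows arbitrary adaptive and coherent protocols. The upper bound uses the device only in parallel.

Furthermore, we identify a second parameter of the kernel, which governs protocols without quantum memory. Comparing the two parameters tells us for which kernels memory is useful.

Section 2 fixes the setting. Sections 3 and 4 treat protocols with and without quantum memory. Section 5 evaluates the bounds for the kernels of [2], Section 6 gives applications, and Section 7 concludes. Conventions are collected in Appendix A, and the proofs are in Appendices B and C.

## 2 Background

We recall the embedding in Subsection 2.1 and describe access to the device in Subsection 2.2.

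### 2.1 RKHM and KME of POVMs

Let $\mathcal X$ be a measurable space and $k:\mathcal X\times\mathcal X\to\mathbb C^{m\times m}$ a bounded positive definite kernel. Write $k(x,y)=\phi(x)^*\phi(y)$, where the ranges of the operators $\phi(x):\mathbb C^m\to\mathcal K$ span a Hilbert space $\mathcal K$. The RKHM $\mathcal M_k$ is the space of operators $\mathbb C^m\to\mathcal K$, with inner product $\langle u,v\rangle=u^*v$ and absolute value $|u|=(u^*u)^{1/2}$. Its norm is the operator norm.

We assume that $\mathcal K$ is separable and that $\phi$ is measurable and nonconstant. This covers all nonconstant bounded continuous kernels on separable metric spaces.

A POVM is a measure $\mu$ on $\mathcal X$ with positive semidefinite values in $\mathbb C^{m\times m}$ and $\mu(\mathcal X)=I$. Its KME is
$$\Phi(\mu)=\int\phi(x)\,d\mu(x)\in\mathcal M_k .$$
The matrix-valued MMD of [2, Proposition 6.1] is $|\Phi(\mu)-\Phi(\nu)|$.

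### 2.2 Protocols and minimax risk

One *use* of the device consumes a state $\rho$ on $\mathbb C^m$ and returns an outcome with law $\operatorname{tr}(\rho\,d\mu(x))$. A general protocol may entangle the inputs with ancillas and apply arbitrary quantum operations between uses. It ends with a measurement whose result is an estimate $\hat\Phi\in\mathcal M_k$.

A protocol has *no quantum memory* if, after each use, it measures the ancilla and keeps only a classical record. The input may depend on the record, and the measurement may depend on both the record and the new outcome.

**Definition 2.1 (Minimax risk).** We put
$$\mathcal E_N=\inf\ \sup_\mu\ \mathbb E\|\hat\Phi-\Phi(\mu)\|^2,$$
where the infimum is over protocols with $N$ uses and the supremum is over all POVMs. Restricting to protocols without quantum memory defines $\mathcal E_N^\circ\ge\mathcal E_N$.

## 3 Estimation with quantum memory

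We state the main result in Subsection 3.1 and its two ingredients in Subsection 3.2. Throughout, $C$ denotes a universal constant.

### 3.1 The minimax risk

Define the *MMD diameter* of the kernel by
$$\Delta=\sup_{\mu,\nu\ \text{POVMs}}\|\Phi(\mu)-\Phi(\nu)\| .$$

**Theorem 3.1.** For every kernel as in Subsection 2.1 and every $N\ge1$,
$$\frac{m^2\Delta^2}{32\,(N+\pi^2m^2)}\ \le\ \mathcal E_N\ \le\ \Delta^2\min\Big\{1,\ \frac{C\,m^2\log^3(2m)}{N}\Big\}.$$

Under a compactness assumption, the lower bound is asymptotically sharp up to a universal constant.

**Theorem 3.2.** If $\phi(\mathcal X)$ is totally bounded, as it is for a continuous kernel on a compact space, then $\limsup_{N\to\infty}N\mathcal E_N\le Cm^2\Delta^2$.

### 3.2 Variance and matrix estimation

The diameter appears because it is equivalent to a variance, with constants independent of $m$. Let
$$\operatorname{Cov}(\mu)=\int(\phi(x)-\Phi(\mu))\,d\mu(x)\,(\phi(x)-\Phi(\mu))^*,\qquad V=\sup_\mu\|\operatorname{Cov}(\mu)\| .$$

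**Proposition 3.3.** $V\le\Delta^2\le4V$.

The second ingredient estimates a matrix whose entries are expectations of noncommuting observables. Let $\mathcal H$ be a separable Hilbert space and $O:\mathbb C^m\otimes\mathcal H\to\mathcal K\otimes\mathcal H$ a bounded operator. For a density operator $\omega$ on $\mathcal H$, let $E_\omega$ be the partial expectation over $\mathcal H$, and put
$$T(\omega)=E_\omega(O),\quad \Gamma_\omega(A)=E_\omega(O^*(A\otimes I)O),\quad \Gamma'_\omega(B)=E_\omega(O(B\otimes I)O^*).$$
We write $\|\cdot\|_p$ for the Schatten norms.

**Theorem 3.4.** Let $\mathcal S$ be a set of states. Assume that for $\omega\in\mathcal S$, both maps $\Gamma\in\{\Gamma_\omega,\Gamma'_\omega\}$ satisfy $\|\Gamma(I)\|\le s^2$ and $\operatorname{tr}\Gamma(A)\le s^2\operatorname{tr}A$ for $A\ge0$. Then for every odd $q\geq1$ and $0<\varepsilon\le s$, there is a measurement on at most $Cq^3s^2/\varepsilon^2$ copies of $\omega$ whose result $\hat T$ satisfies
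$$\mathbb E\|\hat T-T(\omega)\|_{2q}^{2q}\le m\,\varepsilon^{2q}\qquad\text{for all }\omega\in\mathcal S .$$

The dimensions of $\mathcal H$ and $\mathcal K$ do not enter. The case $q=1$ is essentially known: it follows from the near-optimality of the pretty good measurement for quadratic loss [7, 8] and the minimax theorem, as in [9, Proposition 2.2]. These tools recently gave estimates of $M$ scalar observables from $O(\varepsilon^{-2}\log^2M)$ copies [9, 10]. Applying that result to a net for the operator norm would lose at least a factor of order $m$, since $M=e^{\Omega(m)}$, and there is no finite net when $\dim\mathcal K=\infty$.

We instead estimate an odd *matrix* power of the current error in Hilbert–Schmidt norm, and use its root as a descent direction. Powers of scalar errors are used in the sequential procedure of [10], and the matrix power is the noncommutative Mazur map [11].

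## 4 Estimation without quantum memory

In this section, we introduce the parameter that replaces $\Delta$. For a finitely supported probability $p$ on $\mathcal X$ and a finite-rank density operator $\eta$ on $\mathcal K$, put $\bar\phi=\sum_xp_x\phi(x)$ and
$$A(p,\eta)=\sum_xp_x(\phi(x)-\bar\phi)^*\eta\,(\phi(x)-\bar\phi),\qquad \Lambda=\sup_{p,\eta}\operatorname{tr}\big(A(p,\eta)^{1/2}\big).$$

**Theorem 4.1.** For every kernel as in Subsection 2.1,
$$\tfrac12m^2\Lambda^2\le\liminf_{N\to\infty}N\mathcal E^\circ_N\le\limsup_{N\to\infty}N\mathcal E^\circ_N\le Cm^2\Lambda^2 .$$
The upper bound is attained without ancillas and with one round of adaptivity.

Thus, in the setting of Theorem 3.2, quantum memory reduces the asymptotic risk by a factor of order $\Lambda^2/\Delta^2$. The next bounds show that this factor is $O(m)$. Let $D=\sup_{x,y}\|\phi(x)-\phi(y)\|$.

**Proposition 4.2.** We have $D\le\Delta$ and $\frac12\sup_{x,y}\|\phi(x)-\phi(y)\|_2\le\Lambda\le\sqrt m\,D$.

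## 5 Specific examples of kernels

Here, we evaluate $\Delta$ and $\Lambda$ for three kinds of kernels used in [2]. The sign $\asymp$ means equality up to universal constants for all large $N$.

**Example 5.1 (Scalar kernels).** Let $k=\tilde kI$, so that $\phi=\tilde\phi\otimes I$. After subtracting $\tilde\phi(x_0)$ from $\tilde\phi$, the Cauchy–Schwarz inequality gives
$$\Phi(\mu)\Phi(\mu)^*\le\int\tilde\phi\tilde\phi^*\otimes d\mu\le D^2I .$$
Hence $D\le\Delta\le2D$, while Proposition 4.2 gives $\sqrt mD/2\le\Lambda\le\sqrt mD$. Therefore
$$\mathcal E_N\le Cm^2D^2\log^3(2m)/N,\qquad \mathcal E_N^\circ\asymp m^3D^2/N .$$
In the setting of Theorem 3.2, $\mathcal E_N\asymp m^2D^2/N$.

This example includes the Gaussian and Laplacian kernels. For the Kronecker kernel on a countable set, it says that $O(m^2\varepsilon^{-2}\log^32m)$ uses estimate all the effects $M_x=\mu(\{x\})$ with $\mathbb E\|\sum_x|\hat M_x-M_x|^2\|\le\varepsilon^2$. Up to the logarithm, infinitely many outcomes cost no more than the two outcomes in [4].

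**Example 5.2 (The projector kernel).** Let $m\ge2$, and restrict the kernel $k(\alpha,\beta)=\alpha\alpha^*\beta\beta^*$ of [2, Theorem 5.3] to unit vectors. Then $\phi(\alpha)=\alpha\alpha^*$ and $D=1$, so $\Lambda\le\sqrt m$. For
$$\mu_\pm=\delta_{e_1}e_1e_1^*+\sum_{a\ge2}\delta_{(e_1\pm e_a)/\sqrt2}\,e_ae_a^*,$$
we get $\Phi(\mu_+)-\Phi(\mu_-)=e_1\sum_{a\ge2}e_a^*$. Thus $\Delta\ge\sqrt{m-1}$, and
$$\mathcal E_N\asymp\mathcal E^\circ_N\asymp m^3/N .$$

**Example 5.3 (The entrywise Gaussian kernel).** Let $\mathcal X=\mathbb C^m$ and $[k(x,y)]_{ij}=e^{-|x_i-y_j|^2}$, as in [2, Section 6.2]. Then $\phi(x)e_i=\tilde\phi(x_i)$ for the scalar Gaussian feature map $\tilde\phi$. So $D\le2\sqrt m$ and $\Lambda\le2m$.

Let $\xi$ be the unit vector along $\tilde\phi(1)-\tilde\phi(-1)$. For $x\in\{\pm1\}^m$ we have $\phi(x)^*\xi=cx$, where $c^2=(1-e^{-4})/2$. The POVM $M_x=2^{-m}xx^*$ on these points has $\Phi(\mu)^*\xi=0$ and $\xi^*\operatorname{Cov}(\mu)\xi=c^2m^2$. Proposition 3.3 gives $\Delta\ge cm$, and
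$$\mathcal E_N\asymp\mathcal E^\circ_N\asymp m^4/N .$$

## 6 Applications

We now apply the estimator to the methods of [2]. Take $q\ge\log(2m/\delta)$ in the proof of Theorem 3.1. By Markov's inequality, $O(m^2\Delta^2\varepsilon^{-2}\log^3(2m/\delta))$ uses give $\|\hat\Phi-\Phi(\mu)\|\le\varepsilon$ with probability at least $1-\delta$.

**Two-sample test:** Estimating two devices to accuracy $\varepsilon/5$ distinguishes $\mu=\nu$ from $\|\Phi(\mu)-\Phi(\nu)\|\ge\varepsilon$. The cost does not depend on the number of outcomes.

**Kernel PCA:** Estimates of accuracy $\varepsilon$ determine each Gram block $\langle\Phi(\mu_i),\Phi(\mu_j)\rangle$ within $\varepsilon(\|\Phi(\mu_i)\|+\|\Phi(\mu_j)\|+\varepsilon)$. If only the trace criterion $m^{-1}\mathbb E\operatorname{tr}|\hat\Phi-\Phi(\mu)|^2\le\varepsilon^2$ is needed, then $q=1$ gives $O(m^2\Delta^2/\varepsilon^2)$ uses.

## 7 Conclusions

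We determined the cost of estimating the KME of an unknown quantum measurement. It is governed by the MMD diameter $\Delta$ with quantum memory and by $\Lambda$ without it. We do not know whether the factor $\log^3(2m)$ can be removed at finite $N$. The measurement in Theorem 3.4 comes from a minimax argument, and we make no claim about its computational cost.

## Appendix A. Conventions and standard tools

For a countably supported POVM we write $M_x=\mu(\{x\})$. The Cauchy–Schwarz inequality gives, for bounded families $u_x\in\mathbb C^m$,
$$\Big\|\sum_xM_xu_x\Big\|^2\le\sum_xu_x^*M_xu_x. \tag{1}$$

*Discretization.* Partition $\mathcal X$ into countably many measurable cells on which $\phi$ varies by at most $\delta$, and replace each outcome by a representative of its cell. Since $\|\int f\,d\mu\|\le m\sup\|f\|$, this changes $\Phi(\mu)$ by at most $m\delta$. So it suffices to prove the upper bound of Theorem 3.1 for countable $\mathcal X$. Moving a small tail to one point shows that finitely supported POVMs suffice in the suprema defining $\Delta$ and $V$.

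*Centering.* Replacing $\phi$ by $\phi-\phi(x_0)$ changes $\Phi$ by a known constant. It preserves $\Delta$, $V$, $\Lambda$ and the risks. We do this in the proofs of the upper bounds, so that there $\|\phi(x)\|\le\Delta$ and $\|\Phi(\mu)\|\le\Delta$.

*The van Trees inequality* [12]. Consider a smooth model indexed by $\theta\in[-a,a]^d$ whose Fisher information matrix has trace at most $\mathcal I$. Let $w:\mathbb R^d\to\mathbb R^d$ be affine. With the product of the priors $a^{-1}\cos^2(\pi t/2a)$, the inequality gives, for every estimator $\hat w$,
$$\sup_\theta\mathbb E\|\hat w-w(\theta)\|^2\ge\frac{(\operatorname{div}w)^2}{\mathcal I+d\pi^2/a^2}. \tag{2}$$
Our POVMs are affine in $\theta$, so the outcome densities are polynomials in $\theta$ and the regularity conditions hold. We identify $\mathbb C^m$ with $\mathbb R^{2m}$. A conjugate-linear map then has real trace zero.

**Lemma A.1.** Let $Y,Y_1,Y_2,\dots$ be i.i.d. centered elements of $\mathcal M_k$. Assume that $\mathbb E\|Yv\|^2\le s^2$ and $\mathbb E|\xi^*Yv|^2\le s^2/m$ for all unit vectors $v,\xi$. Then
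$$\mathbb E\Big\|n^{-1/2}\sum_{i\le n}Y_i\Big\|^2\le Cs^2+Cm^2n^{-1/2}\big(\mathbb E\|Y\|^{4m}\big)^{1/(2m)} .$$

*Proof.* Put $S_v=\|\sum_iY_iv\|$. The moment form of Talagrand's inequality [13, Proposition 3.1] states that, for $r\ge1$,
$$(\mathbb ES_v^r)^{1/r}\le C\Big(\mathbb ES_v+\big(rn\sup_{\|\xi\|=1}\mathbb E|\xi^*Yv|^2\big)^{1/2}+r\big(\mathbb E\max_i\|Y_iv\|^r\big)^{1/r}\Big).$$
For $r=4m$, the right side is at most $C(s\sqrt n+mn^{1/4}(\mathbb E\|Y\|^r)^{1/r})$. The operator norm is at most $2\max_vS_v$, with $v$ ranging over a $1/2$-net of size at most $5^{2m}$. This maximum costs a factor $5^{2m/r}=\sqrt5$ in $L^r$. ∎

## Appendix B. Detailed derivation of Theorem 3.4

We need two lemmas. The first is a version of the results of [7–9] with a state-dependent bound. We include a proof because we use it in infinite dimensions.

**Lemma B.1.** Let $(\rho_\theta)$ be a family of states and $(X_\alpha)$ a countable family of bounded operators. Assume that the vectors $f(\theta)=(\operatorname{tr}\rho_\theta X_\alpha)_\alpha$ form a bounded subset of $\ell^2$, and that
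$$v(\theta)=\sum_\alpha\operatorname{tr}\rho_\theta(X_\alpha^*X_\alpha+X_\alpha X_\alpha^*)-2\|f(\theta)\|^2$$
is finite. For every $\delta>0$, there is a measurement with countably many outcomes $Y\in\ell^2$ such that $\mathbb E_\theta\|Y-f(\theta)\|^2\le v(\theta)+\delta$ for all $\theta$.

*Proof.* Take a finitely supported prior $p$ and put $\bar\rho=\sum p_\theta\rho_\theta$. Since $p_\theta\rho_\theta\le\bar\rho$, there is a POVM $(G_\theta)$ with $\bar\rho^{1/2}G_\theta\bar\rho^{1/2}=p_\theta\rho_\theta$. Consider the positive semidefinite form $(A,B)=\operatorname{tr}(\bar\rho^{1/2}A^*\bar\rho^{1/2}B)$. The true label $\theta$ and the measured label $\theta'$ have the symmetric joint law $(G_\theta,G_{\theta'})$.

Fix $\alpha$, and put $B=\sum_\theta f_\alpha(\theta)G_\theta$ and $e=\sum_\theta p_\theta|f_\alpha(\theta)|^2$. Then $(B,X_\alpha)=e$, so $(B,B)\ge2e-(X_\alpha,X_\alpha)$. Hence
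$$\mathbb E|f_\alpha(\theta')-f_\alpha(\theta)|^2=2e-2(B,B)\le2(X_\alpha,X_\alpha)-2e\le\operatorname{tr}\bar\rho(X_\alpha^*X_\alpha+X_\alpha X_\alpha^*)-2e .$$
Summing over $\alpha$ shows that $Y=f(\theta')$ has average risk at most $\sum p_\theta v(\theta)$.

To remove the prior, let $\mathcal B$ be a closed ball containing all $f(\theta)$, with its compact metrizable weak topology. Measurements with outcomes in $\mathcal B$ are positive unital operator-valued maps on $C(\mathcal B)$. They form a convex set that is compact for pointwise weak\* convergence. Each risk is affine on this set. It is also lower semicontinuous, because $\|y-f(\theta)\|^2$ is an increasing limit of weakly continuous functions of $y$.

The minimax theorem therefore gives a measurement with risk at most $v(\theta)$ on any prescribed finite set of labels. Compactness gives one that works for all labels. Finally, round its outcome to a sufficiently close point of a countable norm-dense set. ∎

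Fix an odd $q$. For $R\in\mathcal M_k$, let $F(R)=RR^*R\cdots R$, with $q$ factors. This map raises the singular values to the power $q$. It is thus a bijection, and $\|F(R)\|_2=\|R\|_{2q}^q$.

**Lemma B.2.** For $R,S\in\mathcal M_k$,
$$\Big\|R-\frac S{16q}\Big\|_{2q}^{2q}\le\frac{31}{32}\|R\|_{2q}^{2q}+\frac12\|F(R)-F(S)\|_2^2 .$$

*Proof.* Put $\Psi=\|R\|_{2q}^{2q}$ and $d=\|F(R)-F(S)\|_2$. For real $a,b$ we have $|a|^{q-1}|a-b|\le2|a^q-b^q|$, as one checks separately for equal and opposite signs. Thus
$$a^{2q-1}b\ge a^{2q}-2|a|^q|a^q-b^q|\ge\tfrac12a^{2q}-2(a^q-b^q)^2 .$$
Let $P_a$ and $P'_b$ be the spectral projections of $\left(\begin{smallmatrix}0&R\\R^*&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&S\\S^*&0\end{smallmatrix}\right)$, on a finite-dimensional space containing both ranges. Summing the scalar inequality with the weights $\operatorname{tr}(P_aP_b')\ge0$ gives
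$$\operatorname{Re}\operatorname{tr}(|R|^{2q-2}R^*S)\ge\tfrac12\Psi-2d^2 .$$

Now expand $\operatorname{tr}|R-S/(16q)|^{2q}$. The term linear in $S$ is $-\frac18\operatorname{Re}\operatorname{tr}(|R|^{2q-2}R^*S)$. We have $\|S\|_{2q}^{2q}\le2\Psi+2d^2$, so Hölder's inequality bounds the higher terms by
$$\sum_{l\ge2}\binom{2q}l(16q)^{-l}(2\Psi+2d^2)\le\frac{2\Psi+2d^2}{64}.$$
The total is at most $\frac{31}{32}\Psi+\frac9{32}d^2$. ∎

### Proof of Theorem 3.4

*One round.* Suppose that we hold an estimate $\hat T$, and put $R=T(\omega)-\hat T$ and $\Psi=\|R\|_{2q}^{2q}$. Take $q$ blocks of $n$ fresh copies. Let $O^{(i)}$ denote $O$ acting on the $i$-th copy, and define
$$X_l=\frac1n\sum_{i\in\text{block }l}O^{(i)}-\hat T\otimes I,\qquad X=X_1X_2^*X_3\cdots X_q .$$
Write $E$ for the partial expectation over all copies. The blocks are independent, so $E(X)=F(R)$. For $A,B\ge0$, we also have
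$$L(A):=E(X_l^*(A\otimes I)X_l)\le R^*AR+\Gamma_\omega(A)/n,$$
$$L'(B):=E(X_l(B\otimes I)X_l^*)\le RBR^*+\Gamma'_\omega(B)/n .$$

By interpolation, the completely positive maps $\Gamma_\omega$ and $\Gamma_\omega'$ have norm at most $s^2$ on every Schatten class. Let $1/p'=1/p+1/q\le1$. On $\mathbb C^{m\times m}$ we have $\|\cdot\|_{p'}\le m^{1/q}\|\cdot\|_p$. Apply this to the output of $\Gamma_\omega$ and to the input of $\Gamma'_\omega$. With $b=m^{1/q}s^2/n$, Hölder's inequality yields
$$\|L(A)\|_{p'}\le(\Psi^{1/q}+b)\|A\|_p,\qquad\|L'(B)\|_{p'}\le(\Psi^{1/q}+b)\|B\|_p .$$

Taking expectations one block at a time shows that $E(X^*X)$ and $E(XX^*)$ are both alternating compositions of $q$ maps $L,L'$ applied to $I$. Going from $p=\infty$ to $p=1$ in $q$ steps, we see that both have trace at most $(\Psi^{1/q}+b)^q$.

Apply Lemma B.1 to the matrix entries of $X$ and the states $\omega^{\otimes qn}$, $\omega\in\mathcal S$. It gives a measurement, depending on $\hat T$ but not on $\omega$, with
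$$\mathbb E\|Y-F(R)\|_2^2\le2\big[(\Psi^{1/q}+b)^q-\Psi\big]+b^q .$$
Replace $\hat T$ by $\hat T+F^{-1}(Y)/(16q)$. For $\lambda=1/(65q)$, convexity gives
$$(\Psi^{1/q}+b)^q\le(1-\lambda)^{1-q}\Psi+\lambda^{1-q}b^q\le\tfrac{65}{64}\Psi+(65q)^{q-1}b^q .$$
By Lemma B.2, the new value $\Psi'$ satisfies
$$\mathbb E[\Psi'\mid\hat T]\le\tfrac{63}{64}\Psi+(65qb)^q. \tag{3}$$

*Iteration.* Start from $\hat T=0$. Since $T(\omega)^*T(\omega)\le\Gamma_\omega(I)$, we have $\Psi_0\le ms^{2q}$. Let $\gamma=127/128$, and in round $t=0,1,\dots$ use
$$n_t=\lceil65\cdot128\,q\,\gamma^{-t/q}\rceil .$$
Each round has countably many outcomes, so the adaptive choices are measurable. The last term of (3) is at most $ms^{2q}\gamma^t/128$, and induction gives $\mathbb E\Psi_t\le ms^{2q}\gamma^t$.

Stop at the first $t_*$ with $\gamma^{t_*/q}\le\varepsilon^2/s^2$. Then $\mathbb E\Psi_{t_*}\le m\varepsilon^{2q}$, and the number of copies is
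$$\sum_{t<t_*}qn_t\le\frac{Cq^2s^2}{\varepsilon^2(1-\gamma^{1/q})}\le\frac{Cq^3s^2}{\varepsilon^2}.\qquad∎$$

## Appendix C. Proofs

### Proof of Proposition 3.3

Let $\mu,\nu$ be finitely supported POVMs, $\lambda=(\mu+\nu)/2$, and $\xi$ a unit vector. Apply (1) for both $\mu$ and $\nu$ to $u_x=(\phi(x)-\Phi(\lambda))^*\xi$, and average. This gives
$$\xi^*\operatorname{Cov}(\lambda)\xi\ge\tfrac14\|(\Phi(\mu)-\Phi(\nu))^*\xi\|^2 .$$
Hence $\Delta^2\le4V$.

Conversely, fix a finitely supported $\mu$ and a unit vector $\xi$ with $W=\xi^*\operatorname{Cov}(\mu)\xi>0$. Put
$$y_x=W^{-1/2}(\phi(x)-\Phi(\mu))^*\xi,\qquad p_x=y_x^*M_xy_x .$$
Then $\sum M_xy_x=0$ and $\sum p_x=1$. For $\theta\in\mathbb C^m$ with $\|\theta\|\le1$, define
$$M_x^\theta=\tfrac12\big(M_x+M_xy_x\theta^*+\theta y_x^*M_x+p_xI\big). \tag{4}$$
These matrices sum to $I$. They are positive semidefinite, because $M^\theta_x=J_x^*J_x$ for
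$$J_x=\frac1{\sqrt2}\begin{bmatrix}M_x^{1/2}(I+y_x\theta^*)\\ \sqrt{p_x}\,(I-\theta\theta^*)^{1/2}\end{bmatrix}.$$
So they form a POVM $\mu^\theta$, and
$$w(\theta):=\Phi(\mu^\theta)^*\xi=w(0)+\tfrac12\sqrt W\,\ell(\theta),\qquad \ell(\theta)=\theta+\sum_x(\theta^*y_x)M_xy_x. \tag{5}$$
The sum in $\ell$ is conjugate-linear, so $\ell(\theta)-i\ell(i\theta)=2\theta$. Therefore $\|\ell(\theta)\|\ge1$ for some unit $\theta$, and $\Delta\ge\|w(\theta)-w(-\theta)\|\ge\sqrt W$. ∎

### Proof of Theorem 3.1

*Upper bound.* The constant estimate $\phi(x_0)$ has risk at most $\Delta^2$. For the other bound, discretize and center as in Appendix A.

Let $\Omega=\sum_ae_a\otimes e_a$ and $P=\Omega\Omega^*$. Feeding half of $\Omega/\sqrt m$ to the device produces the state
$$\omega=\frac1m\sum_xM_x^T\otimes|x\rangle\langle x|$$
on $\mathcal H=\mathbb C^m\otimes\ell^2(\mathcal X)$. Take
$$O=m\sum_x(\phi(x)\otimes I)P\otimes|x\rangle\langle x| .$$
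We have $(\mathrm{id}\otimes\operatorname{tr})(P(I\otimes M^T))=M$ and $P(B\otimes I)P=(\operatorname{tr}B)P$. These identities give $T(\omega)=\Phi(\mu)$ and
$$\Gamma_\omega(A)=m\sum_x\operatorname{tr}(\phi(x)^*A\phi(x))M_x,\qquad\Gamma'_\omega(B)=m(\operatorname{tr}B)\,Q, \tag{6}$$
where
$$Q=\sum_x\phi(x)M_x\phi(x)^*=\operatorname{Cov}(\mu)+\Phi(\mu)\Phi(\mu)^* .$$

Proposition 3.3 gives $\|Q\|\le2\Delta^2$. Moreover, $\|\phi(x)\|\le\Delta$ and $\sum_x\operatorname{tr}M_x=m$, so $\operatorname{tr}Q\le m\Delta^2$. By (6), the hypotheses of Theorem 3.4 hold with $s^2=2m^2\Delta^2$.

Let $q$ be the least odd integer with $q\ge\log(2m)$, and take $\varepsilon^2=Cq^3s^2/N$. If $\varepsilon>s$, the constant estimate suffices. Otherwise Theorem 3.4 gives risk at most $m^{1/q}\varepsilon^2\le e\,\varepsilon^2$.

*Lower bound.* We use the family (4) on the cube $[-a,a]^{2m}$ with $a^2=1/(4m)$, so that $\|\theta\|^2\le1/2$. We bound the Fisher information by choosing a convenient dilation, following the method of [14, 15].

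Fix $\theta$ and a direction $h\in\mathbb C^m$, and put
$$K_x=\frac1{\sqrt2}\begin{bmatrix}M_x^{1/2}y_x\\-\sqrt{p_x}\,(I-\theta\theta^*)^{-1/2}\theta\end{bmatrix}h^* .$$
Then $J_x^*K_x=\frac12M_xy_xh^*$, and consequently
$$J_x^*K_x+K_x^*J_x=\partial_hM_x^\theta,\qquad\sum_xJ_x^*K_x=0,\qquad\sum_xK_x^*K_x=\frac{hh^*}{2(1-\|\theta\|^2)}\le hh^*. \tag{7}$$

Represent one use by the isometry $Jv=\sum_x|x\rangle\otimes|x\rangle\otimes J_xv$, whose last two factors are inaccessible to the protocol. Define $K$ in the same way from the $K_x$. Dilate the other operations of the protocol to isometries. Let $\psi$ be the final vector, and let $\psi_t$ be the vector obtained by replacing $J$ with $K$ in the $t$-th use.

Let $G$ be an effect of the final measurement. By the product rule and the first identity in (7), its probability $\langle\psi,G\psi\rangle$ has derivative $2\operatorname{Re}\langle\psi,G\sum_t\psi_t\rangle$. By Cauchy–Schwarz, the Fisher information in direction $h$ is at most $4\|\sum_t\psi_t\|^2$.

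For $t<t'$, cancel the isometries after the $t'$-th use in $\langle\psi_t,\psi_{t'}\rangle$. This leaves the factor $J^*K=0$, so the $\psi_t$ are orthogonal. Also $\|\psi_t\|^2\le h^*\rho_th$, where the $t$-th input state $\rho_t$ does not depend on $h$. Summing over $h\in\{e_j,ie_j:j\le m\}$ shows that the Fisher information has trace at most $8N$.

By (5), $\operatorname{div}w=m\sqrt W$. Applying (2) to $\hat w=\hat\Phi^*\xi$ gives
$$\mathcal E_N\ge\frac{m^2W}{8N+8\pi^2m^2}.$$
Finally, let $W$ tend to $V\ge\Delta^2/4$. ∎

### Proof of Theorem 3.2

First let $\mathcal X$ be finite, and keep $\omega$ and $O$ from the preceding proof. We use the reduction to pure states of [16, 17], which was applied to channels in [4].

The random purification channel [16] turns $\omega^{\otimes N}$ into $N$ copies of one random purification $\psi\in\mathbb C^d$, where $d=(m|\mathcal X|)^2$. The covariant measurement on the symmetric subspace [18] returns a unit vector $\hat\psi$ with density proportional to $|\psi^*\hat\psi|^{2N}$. Up to a phase,
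$$\hat\psi=\sqrt{1-t}\,\psi+\sqrt t\,z,$$
where $z$ is uniform on the unit sphere of $\psi^\perp$ and $t\sim\mathrm{Beta}(d-1,N+1)$ is independent of $z$. In particular, $\mathbb Et\le(d-1)/N$ and $\mathbb Et^2=O(N^{-2})$.

Extend $T$ linearly to operators on $\mathbb C^d$ by tracing out the purifying system. Then
$$T(\hat\psi\hat\psi^*)-\Phi(\mu)=\sqrt{t(1-t)}\;T(\psi z^*+z\psi^*)+O(t).$$
Let $Y=T(\psi g^*+g\psi^*)$, where $g$ is a standard complex Gaussian vector in $\psi^\perp$. Conditionally on $\psi$, the risk is at most $2\mathbb E\|Y\|^2/N+O(N^{-2})$, uniformly in $\mu$ and $\psi$.

For unit vectors $\xi,v$, put $O'=(\xi^*\otimes I)O(v\otimes I)$. Then $\xi^*Yv=g^*O'\psi+\psi^*O'g$, so (6) gives
$$\mathbb E|\xi^*Yv|^2\le v^*\Gamma_\omega(\xi\xi^*)v+\xi^*\Gamma_\omega'(vv^*)\xi\le3m\Delta^2 .$$
Summing the first inequality over an orthonormal basis of vectors $\xi$ gives $\mathbb E\|Yv\|^2\le2m^2\Delta^2$. Since $Y$ is Gaussian, normalized sums of its copies have the law of $Y$. Lemma A.1 with $n\to\infty$ therefore gives $\mathbb E\|Y\|^2\le Cm^2\Delta^2$. This proves the finite case.

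In general, write $\phi=\phi_1+\phi_2$, where $\phi_1$ takes finitely many values in $\phi(\mathcal X)$ and $\|\phi_2\|\le\delta$. The corresponding MMD diameters are at most $\Delta$ and $2m\delta$. Spend half of the uses on each part, applying the finite case to $\phi_1$ and Theorem 3.1 to $\phi_2$. We obtain
$$\limsup_NN\mathcal E_N\le Cm^2\Delta^2+Cm^4\delta^2\log^3(2m).$$
Let $\delta\to0$. ∎

### Proof of Proposition 4.2

Dirac measures give $D\le\Delta$. For $A=A(p,\eta)$ we have $\operatorname{tr}A\le D^2$, so $\operatorname{tr}A^{1/2}\le\sqrt mD$. For $B=\phi(x)-\phi(y)\ne0$, take $p$ uniform on $\{x,y\}$ and $\eta=BB^*/\|B\|_2^2$. Then $A=|B|^4/(4\|B\|_2^2)$, and $\operatorname{tr}A^{1/2}=\|B\|_2/2$. ∎

### Proof of Theorem 4.1

*Lower bound.* Fix $p$ and a spectral decomposition $\eta=\sum_{j\le r}\eta_j\xi_j\xi_j^*$, and write $A=A(p,\eta)$. Put
$$u_{jx}=\sqrt{\eta_j}\,(\phi(x)-\bar\phi)^*\xi_j,\qquad y_{jx}=A^{-1/2}u_{jx},$$
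with the inverse taken on the range of $A=\sum_{j,x}p_xu_{jx}u_{jx}^*$. For $\theta\in(\mathbb C^m)^r$, let
$$M_x^\theta=p_x\Big(I+\sum_j(y_{jx}\theta_j^*+\theta_jy_{jx}^*)\Big).$$
These matrices sum to $I$. On a small fixed cube around $0$ they satisfy $M_x^\theta\ge p_xI/2$, and so form a POVM $\mu^\theta$.

Define $w=(w_j)_j$ by
$$w_j(\theta)=\sqrt{\eta_j}\,(\Phi(\mu^\theta)-\bar\phi)^*\xi_j=\sum_xM_x^\theta u_{jx},$$
and define $\hat w$ from $\hat\Phi$ in the same way. Then $\|\hat w-w\|\le\|\hat\Phi-\Phi(\mu^\theta)\|$. The conjugate-linear terms do not contribute to the divergence, so
$$\operatorname{div}w=2m\sum_{j,x}p_xy_{jx}^*u_{jx}=2m\operatorname{tr}A^{1/2}.$$

We bound the Fisher information in the manner of [19]. Condition on the past record. The device outcome $x$ and the ancilla outcome $o$ have probability $\operatorname{tr}(\Pi_{xo}M_x^\theta)$. Here $\Pi_{xo}\ge0$, and $\sum_o\Pi_{xo}=\rho$ is the input state for every $x$. For continuous $o$, take densities with respect to the trace measure.

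Since $\|\Pi y\|^2\le(\operatorname{tr}\Pi)\,y^*\Pi y$, the trace of the conditional Fisher information is
$$\sum_{x,o}\frac{4p_x^2\sum_j\|\Pi_{xo}y_{jx}\|^2}{\operatorname{tr}(\Pi_{xo}M_x^\theta)}\le8\sum_{j,x}p_x\,y_{jx}^*\rho\,y_{jx}\le8 .$$
By the chain rule, the total is at most $8N$. Now (2) gives $\liminf N\mathcal E_N^\circ\ge\frac12m^2(\operatorname{tr}A^{1/2})^2$. Take the supremum over $p$ and $\eta$.

*Upper bound, choice of the probe.* Center $\phi$ at $x_0$. For $p'=(p+\delta_{x_0})/2$, we have
$$A(p',\eta)=\tfrac12\sum_{x,y}p'_xp'_y(\phi(x)-\phi(y))^*\eta(\phi(x)-\phi(y))\ge\tfrac14\sum_xp_x\phi(x)^*\eta\,\phi(x).$$
By approximation, every probability measure $p$ and density operator $\eta$ therefore satisfy
$$\operatorname{tr}\Big(\int\phi^*\eta\,\phi\,dp\Big)^{1/2}\le2\Lambda. \tag{8}$$
Also, $\|\phi(x)\|_2\le2\Lambda$ by Proposition 4.2.

Let $\mathcal D$ be the set of density matrices $\sigma\ge I/(2m)$. For $\sigma,\tau\in\mathcal D$, put
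$$Q(\sigma,\tau)=\int\phi(x)\tau^{-1}\phi(x)^*\operatorname{tr}(\sigma\,d\mu(x)).$$
Fix $\sigma$ and $\eta$. Then $\operatorname{tr}(\eta Q(\sigma,\tau))=\operatorname{tr}(\tau^{-1}B)$, where $B$ is the integral in (8) for $dp=\operatorname{tr}(\sigma\,d\mu)$. If $B\neq0$, the choice $\tau=\frac12(B^{1/2}/\operatorname{tr}B^{1/2}+I/m)$ makes this at most $8\Lambda^2$.

This quantity is linear in $\eta$ and convex in $\tau$. By the minimax theorem, the convex set $\{\tau\in\mathcal D:\|Q(\sigma,\tau)\|\le8\Lambda^2\}$ is nonempty. As a function of $\sigma$ it has a closed graph. Kakutani's theorem thus gives $\sigma$ such that $Q_\sigma:=Q(\sigma,\sigma)$ has norm at most $8\Lambda^2$.

The map $\sigma\mapsto Q_\sigma$ is Lipschitz, uniformly in $\mu$. So there is a finite set $\mathcal D_0\subset\mathcal D$, independent of $\mu$, that always contains some $\sigma$ with $\|Q_\sigma\|\le9\Lambda^2$. On input $\sigma$, the random operator $\phi(x)\sigma^{-1}\phi(x)^*$ has mean $Q_\sigma$ and is bounded in Hilbert–Schmidt norm.

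Spend half of the uses on these empirical means, and select the $\sigma\in\mathcal D_0$ whose empirical mean has the smallest norm. Then, uniformly in $\mu$,
$$\mathbb E\|Q_\sigma\|\le9\Lambda^2+o(1).$$

*Upper bound, estimation.* Let $\gamma_\sigma$ be the centered complex Gaussian law with covariance $\sigma$. In each remaining use, draw $g$ from the probability measure $\|g\|^2\gamma_\sigma(dg)$, input $g/\|g\|$, and observe $x$. Record
$$Z=\phi(x)\,\sigma^{-1}(gg^*-\sigma)\,\sigma^{-1}.$$
The joint law of $(g,x)$ is $g^*d\mu(x)g\;\gamma_\sigma(dg)$. Wick's formula gives $\int(g^*Mg)(gg^*-\sigma)\,d\gamma_\sigma=\sigma M\sigma$, so $\mathbb EZ=\Phi(\mu)$.

Wick's formula also gives $\mathbb E|abc|^2\le6\,\mathbb E|a|^2\,\mathbb E|b|^2\,\mathbb E|c|^2$ for complex linear forms $a,b,c$ of a vector with law $\gamma_\sigma$. For unit vectors $\xi,v$, we use this and Cauchy–Schwarz on the two terms of $Z$ to obtain
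$$\mathbb E|\xi^*Zv|^2\le2(6+1)\,(v^*\sigma^{-1}v)\,\xi^*Q_\sigma\xi\le28m\,\xi^*Q_\sigma\xi .$$
Since $\operatorname{tr}Q_\sigma\le8m\Lambda^2$, it follows that $\mathbb E\|Zv\|^2\le224m^2\Lambda^2$. Each moment of $\|Z\|$ is bounded uniformly in $\mu$ and $\sigma$.

Conditionally on $\sigma$, apply Lemma A.1 to $Z-\mathbb EZ$ with $s^2=28m^2\|Q_\sigma\|+224m^2\Lambda^2$. Averaging over $\sigma$ shows that the empirical mean of $Z$ has risk at most $(Cm^2\Lambda^2+o(1))/N$, uniformly in $\mu$. ∎

## References

1. I. Tolstikhin, B. Sriperumbudur, K. Muandet. Minimax estimation of kernel mean embeddings. *JMLR* 18, 2017.
2. Y. Hashimoto, I. Ishikawa, M. Ikeda, F. Komura, Y. Kawahara. Kernel mean embeddings of von Neumann-algebra-valued measures. arXiv:2007.14698.
3. L. Zambrano, S. Ramos-Calderer, R. Kueng. Fast quantum measurement tomography with optimal error bounds. arXiv:2507.04500.
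4. A. A. Mele, L. Bittel. Optimal learning of quantum channels in diamond distance. arXiv:2512.10214.
5. C. Bravo-Prieto, W. Gong, A. A. Mele. Quantum memory advantage for quantum process tomography. arXiv:2607.13476.
6. P. N. Mayer, H. Yun. Kernel embedding for operator-valued measures and its application to quantum tomography. arXiv:2605.25146.
7. H. K. Mishra, L. Lami, M. M. Wilde. Near-optimal performance of square-root measurement for general score functions and quantum ensembles. Preprint, 2025.
8. F. Albarelli, D. Branford, J. Rubio. Measurement incompatibility in Bayesian multiparameter quantum estimation. arXiv:2511.16645.
9. S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Pretty good shadow tomography. arXiv:2610.06781.
10. F. G. Jeronimo, Q. Huang, L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.
11. É. Ricard. Hölder estimates for the noncommutative Mazur maps. *Arch. Math.* 104, 2015.
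12. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
13. E. Giné, R. Latała, J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 2000.
14. A. Fujiwara, H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. *J. Phys. A* 41, 2008.
15. R. Demkowicz-Dobrzański, L. Maccone. Using entanglement against noise in quantum metrology. *Phys. Rev. Lett.* 113, 2014.
16. E. Tang, J. Wright, M. Zhandry. Conjugate queries can help. Preprint, 2025.
17. A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.
18. M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A* 31, 1998.
19. R. D. Gill, S. Massar. State estimation for large ensembles. *Phys. Rev. A* 61, 2000.
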